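# Bounded-SMART Needs Exponentially Many Iterations on Some Uniquely Determined Binary Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary image that is the only solution of its projection equations in the unit box can be recovered by running bounded-SMART and thresholding. We ask how long it takes until *most* pixels are right. The setting is an $N\times N$ grid, exact line sums in a fixed set of lattice directions, and the standard starting point and step size. For two directions, the number of iterations is bounded independently of $N$. For every set of three or more directions, the worst case is $2^{\Theta(N)}$, even if a small constant fraction of wrong pixels is tolerated. The hard images are already determined by three of the projections. For exponentially many iterations, thresholding returns an image that is almost disjoint from the true one. The construction also yields two disjoint images of positive density, each unique in the box, whose line sums in $d\ge3$ directions differ by $2(d-1)$ in total. This is the least possible value for such images of equal size.

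**Key words:** multiplicative algebraic reconstruction, Fermi-Dirac entropy, discrete tomography, additive sets, stability, lower bounds

## 1 Introduction

**Overview.** Petra, Schnörr, Becker and Lenzen [13] observe that if a binary vector $x^*$ is the only solution of

$$Ax=b,\qquad x\in[0,1]^n, \tag{1}$$

then the choice of objective is immaterial for recovery. They minimize $KL(Ax,b)$ by *bounded-SMART*, a multiplicative scheme based on the Fermi-Dirac entropy, and prove an $O(k^{-1})$ rate for the objective. Their second test case is a $256\times256$ image that is unique in the box from 18 projections. It is reconstructed from 20 projections by 100 iterations and a threshold.

This suggests a question that the rate does not answer. *Does uniqueness in the box, perhaps with a few spare projections, guarantee that the thresholded iterates become mostly correct after a moderate number of steps?* We settle it for line sums in lattice directions.

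The closest earlier results are the following.

1. Later rate analyses of SMART [15], and the lower bound of [1] for entropy-smooth problems, concern objective values rather than wrong pixels.
2. For two directions, uniquely determined images are stable under data errors [2, 8].
3. For $d\ge3$ directions, there are arbitrarily large, disjoint, uniquely determined lattice sets of equal size whose line sums differ by only $2(d-1)$ in total [4, 3]. No smaller positive difference is possible [3]. These results prescribe the number of points, but not their density in a grid.
4. Images that are unique in the box are called *additive* [10]. They obey a stability bound for very small data errors [5]. In the continuous setting with three or more marginals, additivity and uniqueness differ and behave badly under limits [9, 12].

To our knowledge, none of this work decides whether a constant fraction of all pixels of an additive planar image can be unstable, or how long bounded-SMART needs.

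**Contribution and Organization.** Section 2.1 fixes the model and derives upper bounds from [13]. Section 2.2 shows that the iteration is attracted by every near-solution with moderate multipliers, for a time governed by the inverse of its residual. Section 2.3 constructs patterns of positive density with exponentially small line sums.

These ingredients give the main result in Section 2.4. For any fixed set of at least three directions, there is an additive image with $\Omega(N^2)$ ones on which the iterates round to a fixed, almost disjoint image for all $N^7\le k\le2^{cN}$. Moreover, a data error of size $2^{-cN}$ forces *every* solution of (1) to be wrong on $\Omega(N^2)$ pixels.

Section 3 strengthens the instability theorem of [4, 3] to additive images of positive density, at the same optimal data error. Section 4 discusses the scope of the results.

**Notation.** We write $\Omega=\{1,\dots,N\}^2$ and $n=N^2$, and identify images with vectors in $\mathbb R^n$. Functions act on vectors componentwise. We set $\operatorname{logit}t=\log\frac t{1-t}$ and denote its inverse by $\sigma$. Further,

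$$KL(y,x)=\sum_p\Big(y_p\log\frac{y_p}{x_p}+x_p-y_p\Big),\qquad B(y,x)=KL(y,x)+KL(\mathbb 1-y,\mathbb 1-x).$$

By Pinsker's inequality, $B(y,x)\ge2\|y-x\|_2^2$.

## 2 Bounded-SMART on Line Sums

### 2.1 Motivation: Uniqueness and Thresholding

Fix a set $D=\{v_1,\dots,v_d\}$ of pairwise non-parallel primitive vectors in $\mathbb Z^2$, and let $n\ge d$. Let $A\in\{0,1\}^{m\times n}$ be the incidence matrix between the lines in these directions that meet $\Omega$ and the pixels. Every column of $A$ sums to $d$, and $m=O(N)$. The data are $b=Ax^*$ with $x^*\in\{0,1\}^n$.

Bounded-SMART [13, Eq. (23)], for the normalized matrix $A/d$ and unit step size, reads

$$x^0=\tfrac12\mathbb 1,\qquad \operatorname{logit}x^{k+1}=\operatorname{logit}x^k+\frac1dA^\top\log\frac b{Ax^k}. \tag{2}$$

As usual, pixels on a line with $b_i=0$ are set to zero from the start, and they are deleted from (2) together with that line. The lower bound does not depend on this convention; see Remark 2.

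A *ridge sum* is a function $g=A^\top\lambda$. Thus each line carries a multiplier, and $g_p$ adds the multipliers of the lines through $p$. We say that $g$ has *weight* at most $\Lambda$ if one can take $\|\lambda\|_\infty\le\Lambda$. The following characterization is classical.

**Lemma 1 (cf. [10]).** *A binary image $x^*$ is the only solution of (1) if and only if some ridge sum $g$ is positive on its ones and negative on its zeros. For such $g=A^\top\lambda$ and all $x\in[0,1]^n$,*

$$\sum_p|g_p|\,|x_p-x_p^*|=\langle\lambda,b-Ax\rangle. \tag{3}$$

*Proof.* Both sides of (3) equal $\langle g,x^*-x\rangle$, and (3) implies uniqueness. Suppose no such $g$ exists. Gordan's theorem then gives $w\ne0$ with $Aw=0$ that is nonnegative on the ones and nonpositive on the zeros of $x^*$. For small $t>0$, the vector $x^*-tw$ is a second solution. □

We call such images *additive*. The next bounds are proved in the Appendix.

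**Proposition 1.** *Let $x^*$ be additive.*

*(a) If $d=2$, then rounding $x^k$ gives at most $5mNk^{-1/4}$ wrong pixels, for all $k\ge1$.*

*(b) For every $d$, rounding $x^k$ gives $x^*$ for all $k>8d^2n^2(d+1)^m$.*

Part (b) looks very crude. We will show that its exponential order is correct for $d\ge3$, even for approximate recovery.

### 2.2 Attraction by Near-Solutions

The iteration cannot quickly distinguish a solution from a near-solution of the same multiplicative form.

**Lemma 2.** *Let $y=\sigma(A^\top\bar\lambda)$ with $\|\bar\lambda\|_\infty\le\Lambda$, and put $\varepsilon=\|Ay-b\|_1$. Then for all $k\ge1$,*

$$\|x^k-y\|_\infty^2\le\frac{d^2n(\Lambda^2+11n)}k+kn\varepsilon. \tag{4}$$

*Moreover, $B(y,x^k)\le n\log2+kn\varepsilon$ for all $k\ge0$, where $B$ is summed over the pixels that were not deleted.*

The proof starts from the standard one-step estimate for iterative scaling, as in [6, 7]. It then adapts the comparator argument for gradient descent on the logistic loss, as in [11].

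*Proof.* The entries of $y$ on deleted pixels sum to at most $\varepsilon$. We pass to the reduced system, in which $b\ge\mathbb 1$, $\|b\|_1\le dn$ and $\|Ay-b\|_1\le d\varepsilon$. Put

$$\delta^k=\log\frac b{Ax^k},\qquad \kappa^k_i=b_i\delta_i^k+(Ax^k)_i-b_i=b_i\big(\delta_i^k+\exp(-\delta_i^k)-1\big)\ge0 .$$

Then $\operatorname{logit}x^k=A^\top\lambda^k$, where $\lambda^0=0$ and $\lambda^{k+1}=\lambda^k+\delta^k/d$.

Let $y'$ be any point of the box. Using $\log(1+t)\le t$ and the convexity of $\exp$, we get

$$\begin{aligned}B(y',x^{k+1})-B(y',x^k)&=\sum_p\log\Big(1+x_p^k\big(\exp((A^\top\delta^k)_p/d)-1\big)\Big)-\tfrac1d\langle Ay',\delta^k\rangle\\&\le\tfrac1d\big(\langle Ax^k,\exp\delta^k-\mathbb 1\rangle-\langle Ay',\delta^k\rangle\big)\\&=\tfrac1d\big(\langle b-Ay',\delta^k\rangle-\|\kappa^k\|_1\big).\end{aligned}\tag{5}$$

For $y'=x^*$ this yields $\sum_k\|\kappa^k\|_1\le dn$ and $B(x^*,x^k)\le n\log2$. Hence $x^k_p\ge2^{-n}$ whenever $x_p^*=1$. Consequently $2^{-n}b\le Ax^k\le nb$, so $\|\delta^k\|_\infty\le n$.

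For $y'=y$, inequality (5) now gives

$$B(y,x^{k+1})\le B(y,x^k)+n\varepsilon. \tag{6}$$

This proves the last assertion.

For (4) we may assume $kd\varepsilon\le1$, since otherwise its right-hand side exceeds one. Let $\|z\|_b^2=\sum_ib_iz_i^2\ge\|z\|_\infty^2$. The scalar inequality $t+\exp(-t)-1\ge t^2/(2+|t|)$ shows that $\sum_j\|\delta^j\|_b^2\le dn(n+2)$.

Put $z^j=d(\lambda^j-\bar\lambda)$, so that $z^{j+1}=z^j+\delta^j$. We have

$$\operatorname{Diag}(b)\delta^j=\kappa^j+(b-Ay)-A(x^j-y)$$

and

$$\langle z^j,A(x^j-y)\rangle=d\big(B(y,x^j)+B(x^j,y)\big)\ge d\,B(y,x^j).$$

Therefore

$$\|z^{j+1}\|_b^2+2d\,B(y,x^j)\le\|z^j\|_b^2+2\|z^j\|_b\big(\|\kappa^j\|_1+d\varepsilon\big)+\|\delta^j\|_b^2 .$$

Set $\rho=\max_{l\le k}\|z^l\|_b$, $G=d^3n\Lambda^2+dn(n+2)$ and $H=dn+1$. Summation gives

$$\|z^l\|_b^2+2d\sum_{j<l}B(y,x^j)\le G+2H\rho\qquad(l\le k).$$

In particular $\rho^2\le G+2H\rho$. Since $2H\rho\le\rho^2/2+2H^2$, it follows that $G+2H\rho\le2G+4H^2$. Thus

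$$\sum_{j<k}B(y,x^j)\le(G+2H^2)/d\le d^2n(\Lambda^2+11n).$$

By (6), the right-hand side of (4) bounds $B(y,x^k)$. Pinsker's inequality gives (4) on the remaining pixels. On deleted pixels the squared error is at most $\varepsilon^2\le kn\varepsilon$. □

### 2.3 A Cascade of Switching Cycles

We need a large sign pattern with tiny line sums that is nevertheless the sign pattern of a ridge sum. The idea is to pass a defect in the line sums from one stage to the next, dividing it by four each time, while the certifying multipliers grow by a factor four. A similar balance between decaying mass and growing values lets heavy-tailed random variables with given laws have different constant sums [14].

**Three standard directions.** We first use the columns $p_1=\text{const}$, the rows $p_2=\text{const}$ and the diagonals $p_1-p_2=\text{const}$ of $\mathbb Z^2$.

Let $M_0\ge\dots\ge M_J$ be positive integers with $M_{j-1}/M_j\in\{1,2\}$. Define

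$$W=\sum_jM_j,\qquad R_j=\sum_{i>j}M_i,\qquad a_j=4^{-j}\frac{M_0^2}{M_j^2},$$

$$s_j=600R_j+150M_j,\qquad t_j=600R_j+450M_j,\qquad \xi_j=8000R_j .$$

Let $h_j=10M_j$ for even $j$ and $h_j=15M_j$ for odd $j$. Note that $a_0=1$, that $a_j=a_{j-1}$ if the size is halved, and that $a_j=a_{j-1}/4$ if it is kept.

For $\zeta\in\{s_j,\,s_j+h_j,\,t_j,\,t_j+h_j\}$, the *band* around $\zeta$ consists of the diagonals with $|p_1-p_2-\zeta|<M_j$.

A *domino* is a pair of square blocks with opposite signs in the same rows:

$$Z_j(\xi,s,h)=\mathbb 1_{(\xi,\,\xi-s)+[0,M_j)^2}-\mathbb 1_{(\xi+h,\,\xi-s)+[0,M_j)^2}.$$

*Stage* $0$ is

$$\chi_0=Z_0(\xi_0,s_0,h_0)-Z_0(\xi_0,t_0,h_0).$$

For $j\ge1$, abbreviate $\xi=\xi_j$, $h=h_j$, $h'=h_{j-1}$ and $(r_0,r_1,r_2,r_3)=(M_{j-1}-M_j)(-1,0,0,1)$. *Stage* $j$ is

$$\begin{aligned}\chi_j={}&Z_j(\xi,s_j,h)-Z_j(\xi+4h',t_j,h)\\&-\sum_{i=0}^3Z_j(\xi+ih',\,s_{j-1}+r_i,\,h')+\sum_{i=0}^3Z_j(\xi+h+ih',\,t_{j-1}+r_i,\,h').\end{aligned}\tag{7}$$

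Let $S_j$ be the support of $\chi_j$, let $S=\bigcup_jS_j$, and put $e=\sum_ja_j\chi_j$. The spacing constants serve only to ensure the following facts, which are verified in the Appendix.

**Lemma 3.**

*(a) The bands are pairwise disjoint, and the diagonals of each block lie in a single band. Different stages use different rows and different columns. The set $S$ lies in a square of side $10^4W$.*

*(b) Stage $j$ occupies ten disjoint column strips and ten disjoint row strips of width $M_j$, or two of each if $j=0$. Its blocks, viewed as edges joining their strips, form a single cycle with alternating signs.*

*(c) A pixel that lies in a row of stage $j$, in a column of stage $j$ and in a band belongs to $S_j$.*

*(d) If $R_j\le3M_j$, then a pixel in a row of stage $j$ and a column of a stage $j'>j$ lies in no band.*

These facts yield the three properties that we will use.

**Lemma 4.**

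*(a) The row and column sums of $e$ vanish. Its diagonal sums have $\ell_1$-norm $4^{1-J}M_0^2$.*

*(b) For any reals $\gamma_0,\dots,\gamma_J$, some ridge sum equals $\gamma_j\chi_j$ on $S_j$ for every $j$. It can be chosen with weight at most $160\max_j|\gamma_j|$ if*

$$\gamma_0+5\sum_{j=1}^J4^{-j}\gamma_j=0. \tag{8}$$

*(c) There is an integer-valued ridge sum $g^0$ of weight at most $J+1$ whose zero set is exactly $S$. It is positive only at pixels that lie in a row of a stage $j$ with $R_j>3M_j$ and in a column of a stage $j'>j$.*

*Proof.* (a) The row and column sums vanish by Lemma 3(b). Encode diagonal sums as Laurent polynomials in $X$, and put

$$T_j=\sum_{0\le u,v<M_j}X^{u-v},\qquad \nu_j=(X^{s_j}-X^{t_j})(1-X^{h_j}).$$

Stage $0$ has diagonal sums $T_0\nu_0$. Stage $j\ge1$ has diagonal sums $T_j\nu_j-\big(\sum_iX^{r_i}\big)T_j\nu_{j-1}$.

We claim that $a_j\big(\sum_iX^{r_i}\big)T_j=a_{j-1}T_{j-1}$. If the size is halved, this expresses the splitting of a square into four quarters. If the size is kept, it says $4a_j=a_{j-1}$.

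Hence the diagonal sums of $e$ telescope to $a_JT_J\nu_J$. Their norm is $4a_JM_J^2=4^{1-J}M_0^2$.

(b) Define $F_0=4\gamma_0$ and $F_j=4F_{j-1}+20\gamma_j$. Give the multiplier $F_j$ to the diagonals in the band around $s_j$, and zero to all other diagonals. The resulting function $f$ is constant on each block.

By (7), the signed sum of the block values of $f$ in stage $j\ge1$ is $F_j-4F_{j-1}=20\gamma_j$. In stage $0$ it is $4\gamma_0$. These are also the signed sums of the block values of $\gamma_j\chi_j$.

The block values of $\gamma_j\chi_j-f$ therefore have alternating sum zero around the cycle of Lemma 3(b). Start with multiplier zero on one strip and go around the cycle. This produces row and column multipliers, constant on strips, that reproduce these values. The stages do not interfere, by Lemma 3(a).

Let $\Gamma=\max_j|\gamma_j|$. Condition (8) says that $F_J=0$. Backward induction using $F_{j-1}=(F_j-20\gamma_j)/4$ then gives $|F_j|\le7\Gamma$. So all row and column multipliers are at most $20\cdot8\Gamma$ in modulus.

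(c) Call a line *used* if it is a row or column of some stage, or a diagonal in a band. Give multiplier $j$ to the columns of stage $j$, multiplier $-j$ to its rows, and $0$ to used diagonals. Give $-(J+1)$ to all unused lines.

At a pixel on an unused line, $g^0\le-1$. At any other pixel, $g^0$ is the stage of its column minus the stage of its row. Now apply Lemma 3(c),(d). □

**Arbitrary directions.** Let $d\ge3$. There are nonzero integers $\alpha_1,\alpha_2$ such that $\alpha_1v_1+\alpha_2v_2$ is parallel to $v_3$. Use $\alpha_2v_2$ and $\alpha_1v_1$ as coordinate vectors. The pixel lattice then contains $\mathbb Z^2$, and $v_1,v_2,v_3$ become the directions of the columns, rows and diagonals. A pixel outside $\mathbb Z^2$ lies on a non-integer row or column, which we count as unused.

The other directions are handled by the classical device of subtracting translates. Suppose the pattern lies in a square of side $KW$, where $K$ depends only on $D$. For $\omega=(\omega_4,\dots,\omega_d)\in\{0,1\}^{d-3}$, place a copy with sign $(-1)^{|\omega|}$ at the offset

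$$o_\omega=W\sum_{i=4}^d\omega_iQ^iv_i .$$

If the integer $Q$ is large in terms of $D$, the translated squares have two properties.

- **(S1)** A line in direction $v_i$ meets the squares $\omega\ne\omega'$ only if $i\ge4$ and $\omega,\omega'$ differ exactly in entry $i$.
- **(S2)** If the column, row and diagonal of a pixel meet the squares $\omega,\omega',\omega''$, respectively, then $\omega=\omega'=\omega''$.

Indeed, each hypothesis gives a bound $|\sum_lQ^l\theta_l|\le C$, where $C$ and the finite set of possible values of the $\theta_l$ depend only on $D$. For large $Q$, this forces all $\theta_l$ to vanish. In (S1), $\theta_l=(\omega_l-\omega'_l)\det(v_l,v_i)$. In (S2), writing $v_l=(\alpha,\alpha')$ in the new coordinates,

$$\theta_l=\omega_l\alpha-\omega_l'\alpha'-\omega_l''(\alpha-\alpha').$$

Since $\alpha$, $\alpha'$ and $\alpha-\alpha'$ are nonzero, this vanishes only if $\omega_l=\omega_l'=\omega_l''$.

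From now on, $\chi_j$, $S_j$, $S$ and $e$ refer to all signed copies together. They fit into a square of side $C_DW$ in the original coordinates. The line sums in directions $v_4,\dots,v_d$ cancel in pairs, so

$$\|Ae\|_1=2^{d-3}\,4^{1-J}M_0^2. \tag{9}$$

Parts (b) and (c) of Lemma 4 remain true, with ridge sums in the directions $v_1,v_2,v_3$ only. By (S1), we can assign multipliers to the used lines of each copy separately, with the sign $(-1)^{|\omega|}$ in part (b). By (S2), a pixel on three used lines has all three in the same copy. In particular, the row and the column in part (c) belong to the same copy.

### 2.4 The Exponential Lower Bound

We can now state the main theorem.

**Theorem 1.** *Fix $D$ with $d\ge3$, and let $0<\eta\le\frac12$. There are constants $c,\beta>0$ such that, for every sufficiently large $N$, there are binary images $x^*$ and $x^\flat$ with*

$$\|x^*\|_1=\|x^\flat\|_1\ge cN^2,\qquad\langle x^*,x^\flat\rangle\le\eta\|x^*\|_1 .$$

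*The image $x^*$ is determined in $[0,1]^n$ by its line sums in the directions $v_1,v_2,v_3$. With exact data $b=Ax^*$ in all $d$ directions, the following statements hold.*

*(a) The iterates (2) satisfy $\|x^k-x^\flat\|_\infty\le\frac12-\beta$ for all $N^7\le k\le2^{cN}$. In particular, they round to $x^\flat$.*

*(b) They satisfy $\|x^k-x^*\|_1\ge cN^2$ for all $0\le k\le2^{cN}$.*

*(c) There is $b'\in A[0,1]^n$ with $\|b'-b\|_1\le2^{-cN}$ such that every $x\in[0,1]^n$ with $Ax=b'$ equals $x^\flat$ on all pixels where $x^\flat\ne x^*$.*

*Proof.* Implicit constants may depend on $D$ and $\eta$.

*The images.* Fix an integer $q$ with $4^q\ge450/\eta$. Let $M_0=2^\mu$ be the largest power of two with $5C_DM_0\le N$. Put $L=2^{\mu-q}$ and $J=\mu+1+L$, and choose

$$M_j=2^{\mu-j}\quad(j\le q),\qquad M_j=\max\{2^{\mu+1-j},1\}\quad(q<j\le J).$$

Then $M_0,L,J=\Theta(N)$ and $R_q=3M_q-1$. Hence $R_j\le3M_j$ for all $j\le q$, and $W\le4M_0$. We place the pattern at the centre of $\Omega$. Since $M_{q+1}=M_q$, we have

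$$a_j=1\quad(j\le q),\qquad 4^{q-j}\le a_j\le\tfrac14\quad(j>q).$$

By (9), $\|Ae\|_1=2^{d-3}4^{-L}$.

Let $\chi=\sum_j\chi_j$. Let $x^*$ be the indicator of $\{g^0>0\}\cup\{\chi=1\}$, and put

$$x^\flat=x^*-\sum_{j\le q}\chi_j .$$

Both images are binary. They have the same number of ones, and this number is at least $2^{d-2}M_0^2$.

By Lemma 4(c), each common one lies in a row and a column of stages beyond $q$ in a single copy. The number of common ones is therefore at most

$$2^{d-3}(10R_q)^2\le2^{d-3}\cdot900\cdot4^{-q}M_0^2\le\eta\|x^*\|_1 .$$

Lemma 4(b) gives a ridge sum equal to $\chi$ on $S$. Adding a large multiple of $g^0$ gives a ridge sum in the directions $v_1,v_2,v_3$ that is positive on the ones of $x^*$ and negative on its zeros. Lemma 1 yields the uniqueness claim.

*A near-solution.* The function

$$\Psi(\tau)=\operatorname{logit}\tau+5\sum_{j=1}^J4^{-j}\operatorname{logit}(a_j\tau)$$

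increases continuously from $-\infty$ to $\infty$ on $(0,1)$. At its zero $\tau$,

$$\Big(1+5\sum_{j=1}^q4^{-j}\Big)\operatorname{logit}\tau=5\sum_{j>q}4^{-j}\,|\operatorname{logit}(a_j\tau)| .$$

The bracket lies in $[1,\frac83]$. The right-hand side is at least $5\cdot4^{-q-1}\log3$, so $\operatorname{logit}\tau\ge4^{-q}/2$.

In particular $\tau>\frac12$, and hence $|\operatorname{logit}(a_j\tau)|\le\log(2\cdot4^{j-q})$ for $j>q$. Summing gives $\operatorname{logit}\tau\le5\cdot4^{-q}\le1$. With $\beta=4^{-q}/20$, we obtain

$$\tfrac12+2\beta\le\tau\le\tfrac34 .$$

The numbers $\gamma_j=-\operatorname{logit}(a_j\tau)$ satisfy (8), and $\Gamma=\max_j|\gamma_j|=O(N)$. Let $g$ be the corresponding ridge sum from Lemma 4(b). It has weight at most $160\Gamma$, so $|g|\le480\Gamma$. Define

$$y=\sigma\big(g+(480\Gamma+N)\,g^0\big).$$

On $S$ we have $y=x^*-\tau e$. Off $S$ we have $|y_p-x_p^*|\le\exp(-N)$. Therefore Lemma 2 applies with

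$$\Lambda=O(N^2),\qquad\varepsilon\le2^{d-3}4^{-L}+dn\exp(-N)\le2^{-c_1N}$$

for some $c_1>0$ and all large $N$.

(a) The distance $|y_p-x_p^\flat|$ equals $1-\tau$ on the stages $j\le q$, and it is at most $\frac14$ elsewhere. So $\|y-x^\flat\|_\infty\le\frac12-2\beta$. For $N^7\le k\le2^{c_1N/2}$, the right-hand side of (4) is $O(1/N)$. It is thus smaller than $\beta^2$ for large $N$.

(b) Let $S'=\bigcup_{j\le q}S_j$, so that $|S'|\ge c_2n$ for some $c_2>0$. No pixel of $S'$ is deleted, because $y_p\ge\frac14>\varepsilon$ there. Put $w_p=|x_p^k-x_p^*|$. A pixel $p\in S'$ contributes

$$\tau\log\frac\tau{w_p}+(1-\tau)\log\frac{1-\tau}{1-w_p}\ge\frac12\log\frac1{w_p}-\log2$$

to $B(y,x^k)$. By Lemma 2, $B(y,x^k)\le2n$ for $k\le2^{c_1N/2}$. Hence the mean of $\log(1/w_p)$ over $S'$ is at most $4/c_2+2\log2$. By the inequality of arithmetic and geometric means, the mean of $w_p$ over $S'$ is bounded below by a positive constant.

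(c) The point $x^*-e$ lies in the box. Put $b'=A(x^*-e)$, so that $\|b'-b\|_1=2^{d-3}4^{-L}$. If $Ax=b'$, then $\langle g',x^*-x\rangle=\langle g',e\rangle$ for every ridge sum $g'$.

Taking $g'=g^0$ gives $\sum_{p\notin S}|g^0_p|\,|x_p-x_p^*|=0$. Thus $x=x^*$ off $S$. Next take $g'$ equal to $\chi_j$ on $S_j$ and to zero on the rest of $S$, as Lemma 4(b) allows. This gives

$$\sum_{p\in S_j}|x_p-x_p^*|=a_j|S_j| .$$

For $j\le q$ we have $a_j=1$, so every summand equals one. This proves (c). It remains to choose $c$ small enough for all three parts. □

Let $K_\epsilon(N)$ be the least $K$ such that, for every additive image and all $k\ge K$, rounding $x^k$ gives at most $\epsilon N^2$ wrong pixels. Proposition 1 and Theorem 1 combine to a dichotomy.

**Corollary 1.** *Fix $D$. If $d=2$ and $0<\epsilon\le1$, then $K_\epsilon(N)=O(\epsilon^{-4})$, uniformly in $N$. If $d\ge3$, there is $\epsilon_0(D)>0$ such that $K_\epsilon(N)=2^{\Theta(N)}$ for all $0\le\epsilon\le\epsilon_0(D)$.*

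*Remark 1.* A different global threshold does not help. In the range of Theorem 1(a), every pixel with $(x^*_p,x^\flat_p)=(1,0)$ has a smaller value than every pixel with $(x^*_p,x^\flat_p)=(0,1)$. Any threshold misclassifies one of these two sets entirely, and hence at least $(1-\eta)\|x^*\|_1$ pixels.

*Remark 2.* Replacing $y$ by $\mathbb 1-y$ leaves $\Lambda$ and $\varepsilon$ unchanged for the complementary image. So parts (a) and (b) also hold for $\mathbb 1-x^*$ and $\mathbb 1-x^\flat$. For large $N$, every line that meets $\Omega$ contains a zero of $x^*$. The complementary instance therefore has $b>0$, as required in [13], and nothing is deleted.

## 3 Dense Instability at the Minimal Data Error

Theorem 1(c) compares a binary image with grey ones. The cascade also applies to two binary images, whose data differ by integers. Alpers and Gritzmann [3] proved that two finite lattice sets of equal size have either the same line sums in $d$ directions, or line sums at $\ell_1$-distance at least $2(d-1)$. We attain this distance with additive images of positive density.

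**Theorem 2.** *Fix $D$ with $d\ge3$. There is $c>0$ such that, for every sufficiently large $N$, there are additive images $x^+,x^-\in\{0,1\}^n$ with disjoint supports and*

$$\|x^+\|_1=\|x^-\|_1\ge cN^2,\qquad\|Ax^+-Ax^-\|_1=2(d-1).$$

*Proof.* Start in the three standard directions, with $J=\mu$ and $M_j=2^{\mu-j}$. Then $a_j=1$ and $R_j\le3M_j$ for all $j$, and $W<2M_0$. The diagonal sums of $e$ are $\nu_J$. Add a *closing rectangle* of four pixels,

$$\chi_{J+1}=Z_J(-K_0W,t_J,h_J)-Z_J(-K_0W,s_J,h_J).$$

Its row and column sums vanish, and its diagonal sums are $-\nu_J$.

The rectangle lies within bounded distance of $-K_0W(1,1)$. We can therefore choose the integer $K_0\ge10^4$, depending only on $D$, so that no line through it in a direction of $D\setminus\{v_3\}$ meets the other stages.

Now form the signed copies as in Section 2.3. The resulting pattern has vanishing line sums in all $d$ directions. In copy $\omega=0$, remove the two pixels in one row of the closing rectangle, and call the result $\tilde\chi$. Let $x^\pm$ be the indicator of $\{\tilde\chi=\pm1\}$.

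The removed pixels have opposite signs and share a line in exactly one direction of $D$. Hence $\|x^+\|_1=\|x^-\|_1\ge2M_0^2$ and $\|A\tilde\chi\|_1=2(d-1)$. The pattern fits into a square of side $O(M_0)$, so we can take $M_0=\Theta(N)$. It remains to prove additivity.

*A nonpositive ridge sum.* Define $g^0$ as in Lemma 4(c), with the closing rectangle as stage $J+1$ and multiplier $-(J+2)$ on unused lines. The emptied row counts as unused.

Within a copy, a row of a stage $j\le J$ meets the closing columns on negative diagonals, which lie in no band. A closing row meets the closing columns only in the rectangle. Together with Lemma 3(c),(d) and (S2), this shows that $g^0$ vanishes on the support of $\tilde\chi$ and is negative elsewhere.

*A ridge sum equal to $\tilde\chi$ on its support.* Lemma 4(b) provides the required values on the stages $j\le J$. Let $P$ be the set of remaining closing pixels. Consider the lines through $P$ in directions other than $v_3$. They miss the other stages, by (S1) and the choice of $K_0$.

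It suffices to show that multipliers on these lines can produce any function on $P$. Equivalently, we show that a function $w$ on $P$ with vanishing sums on these lines is zero.

The row and column equations force $w$ to be a multiple $\theta_\omega$ of $\chi_{J+1}$ on copy $\omega$. Moreover $\theta_0=0$, since the two remaining pixels of that copy are alone in their columns.

For $i\ge4$, some corner of the rectangle is alone on its line in direction $v_i$. By (S1), it follows that $\theta_\omega+\theta_{\omega'}=0$ whenever $\omega$ and $\omega'$ differ only in entry $i$. Hence all $\theta_\omega$ vanish.

Thus some ridge sum $g$ equals $\tilde\chi$ on its support. For large $t$, the ridge sum $\pm g+tg^0$ is positive on the ones of $x^\pm$ and negative on its zeros. Lemma 1 completes the proof. □

## 4 Discussion

The failure in Theorem 1 is not a failure to fit the data. By (10) below, the residual tends to zero at a polynomial rate, and near the end of the stated range it is exponentially small. The iterates stay close to the grey point $y$, which lies on the wrong side of $\frac12$ on almost the whole object. A stopping rule with an inverse-polynomial residual tolerance cannot detect this.

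Spare projections do not remove the difficulty. The hard image is determined by three projections, and any fixed number of further directions only changes the constants. The image does depend on $D$.

Parts (a) and (b) of Theorem 1 concern iteration (2). They are not hardness results for the problem, since linear programming recovers an additive image from exact data in polynomial time. Part (c) concerns the problem itself. It applies to every objective whose minimizers on consistent data solve (1), including the Kullback-Leibler, least-squares and $\ell_1$ objectives compared in [13].

All results are worst-case statements for lattice line sums. The constants are very small, and we report no experiments. In particular, we make no claim about the specific image and projection matrix tested in [13].

## 5 Conclusion and Further Work

With two lattice directions, uniqueness in the box makes thresholded bounded-SMART accurate after a number of steps that does not depend on the resolution. With three or more, the worst case is $2^{\Theta(N)}$ steps, and the instability affects a positive fraction of all pixels.

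Three questions remain open here. The first is whether this fraction can be made independent of $D$. The second is whether the accelerated F-SMART schemes of [13] are equally slow on exact data. The third is which geometric conditions on an additive image restore a polynomial bound.

## Appendix

**Proof of Proposition 1.** For a nonnegative matrix with unit column sums and consistent positive data, [13, Thm. 2 and Prop. 3] bound the objective after $k$ unit steps by $B(x^*,x^0)/k$. Applied to the reduced system with matrix $A/d$, this gives $KL(Ax^k,b)\le dn\log2/k$.

For nonnegative vectors, Pinsker's inequality reads $\|u-v\|_1^2\le2\max\{\|u\|_1,\|v\|_1\}\,KL(u,v)$. Hence

$$E_k:=\|Ax^k-b\|_1\le dn\sqrt{2/k}. \tag{10}$$

(a) We use a version for grey images of the two-direction stability estimates in [2, 8]. Write the ridge sum of Lemma 1 as $g_p=\alpha_i-\alpha_{i'}$, where $i$ and $i'$ are the two lines through $p$. Replace the $m$ numbers $\alpha_i$ by their ranks minus $(m+1)/2$, breaking ties arbitrarily. The signs of $g$ are unchanged, and its weight is now at most $m/2$.

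Two lines share at most one pixel. So for each integer $r\ge1$, at most $m$ pixels have $|g_p|=r$. By (3), for every $t>0$,

$$\|x^k-x^*\|_1\le mt+\frac{mE_k}{2t}.$$

Optimizing over $t$ and using (10) gives $\|x^k-x^*\|_1\le m\sqrt{2E_k}\le2^{5/4}mNk^{-1/4}$. Each wrongly rounded pixel contributes at least $\frac12$.

(b) Consider the polyhedron of all $\lambda$ with $(2x_p^*-1)(A^\top\lambda)_p\ge1$ for every $p$. It is nonempty by Lemma 1. Restrict $\lambda$ to a maximal independent set of rows of $A$. The restricted polyhedron is nonempty and has a vertex.

This vertex solves a nonsingular integer system of order at most $m$, with right-hand side $\mathbb 1$. Each row has at most $d$ nonzero entries, all of modulus one. Cramer's rule and Hadamard's inequality give $\|\lambda\|_\infty\le(d+1)^{m/2}$. By (3) and (10), $\|x^k-x^*\|_1<\frac12$ for the stated $k$. □

**Proof of Lemma 3.** For $\zeta\in\{s_l,t_l\}$, call $\zeta+[-150M_l,150M_l)$ the *zone* of $\zeta$. The zones partition $[0,600W)$. The zone of $\zeta$ contains exactly the two disjoint bands around $\zeta$ and $\zeta+h_l$.

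Every domino of stage $j$ has the form $\pm Z_j(\xi,\zeta+r,h_l)$, with

$$l\in\{j-1,j\},\qquad\zeta\in\{s_l,t_l\},\qquad|r|\le M_l-M_j .$$

Its two blocks thus lie in the two bands of that zone. For $j\ge1$, the ratio $h_j/h_{j-1}$ belongs to $\{\frac13,\frac23,\frac34,\frac32\}$, and $4h_{j-1}+h_j\le130M_j$.

(a) Every pixel of stage $j$ satisfies

$$p_1\in8000R_j+[0,131M_j),\qquad p_1-p_2\in600R_j+[0,1800M_j),$$

and hence

$$p_2\in7400R_j+(-1800M_j,131M_j).$$

We have $R_{j-1}=R_j+M_j$ and $M_{j-1}\le2M_j$. So the intervals for $p_1$ are pairwise disjoint and move to the left as $j$ grows. The same holds for $p_2$. Finally, $0\le p_1<8000W$ and $-1800W<p_2<7400W$.

(b) For $j\ge1$, the column strips start at $\xi_j+ih_{j-1}$ and $\xi_j+h_j+ih_{j-1}$, for $0\le i\le4$. These ten offsets from $\xi_j$ are multiples of $5M_j$. They are distinct because $h_j/h_{j-1}$ is not an integer. For $j=0$, the offsets are $0$ and $h_0$.

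The row strip of a domino starts at $\xi-\zeta-r$. If two dominoes have different $\zeta$, these values differ by at least $(300-130-2)M_j$. If they have the same $\zeta$, the values differ by at least $(10-2)M_j$. So the row strips are disjoint.

By (7), the dominoes join the column strips in the cyclic order

$$\xi_j,\ \xi_j+h',\ \dots,\ \xi_j+4h',\ \xi_j+4h'+h,\ \xi_j+3h'+h,\ \dots,\ \xi_j+h .$$

Each strip contains one positive and one negative block. Stage $0$ is a cycle of four blocks.

(c) Let the row of $p$ belong to the domino $\pm Z_j(\xi,\zeta+r,h_l)$, and let its column lie in the strip starting at $\xi'$. Then

$$p_1-p_2=\zeta+(\xi'-\xi)+r',\qquad|r'|<M_l,\qquad|\xi'-\xi|\le130M_j .$$

This diagonal lies in the zone of $\zeta$. If it lies in a band, then $\xi'-\xi$ is at distance less than $2M_l\le4M_j$ from $0$ or from $h_l$. These numbers are all multiples of $5M_j$, so $\xi'-\xi\in\{0,h_l\}$. Thus $p$ lies in one of the two blocks of the domino.

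(d) The intervals in (a) give

$$p_1<8000R_{j+1}+131M_{j+1}\le8000R_j-3900M_j,\qquad p_2>7400R_j-1800M_j .$$

Hence $p_1-p_2<600R_j-2100M_j<0$, whereas all bands lie in $[0,600W)$. □

## References

1. J.M. Aguirre and D.M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
2. A. Alpers and S. Brunetti. Stability results for the reconstruction of binary pictures from two projections. *Image and Vision Computing*, 25:1599–1608, 2007.
3. A. Alpers and P. Gritzmann. On stability, error correction, and noise compensation in discrete tomography. *SIAM J. Discrete Math.*, 20(1):227–239, 2006.
4. A. Alpers, P. Gritzmann, and L. Thorens. Stability and instability in discrete tomography. In *Digital and Image Geometry*, LNCS 2243, pages 175–186, 2001.
5. S. Brunetti and A. Daurat. Stability in discrete tomography: some positive results. *Discrete Appl. Math.*, 147:207–226, 2005.
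6. C.L. Byrne. Iterative image reconstruction algorithms based on cross-entropy minimization. *IEEE Trans. Image Processing*, 2(1):96–103, 1993.
7. M. Collins, R.E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48:253–285, 2002.
8. B. van Dalen. Stability results for uniquely determined sets from two directions in discrete tomography. *Discrete Math.*, 309:3905–3916, 2009.
9. P.C. Fishburn, J.C. Lagarias, J.A. Reeds, and L.A. Shepp. Sets uniquely determined by projections on axes I. Continuous case. *SIAM J. Appl. Math.*, 50:288–306, 1990.
10. P.C. Fishburn, J.C. Lagarias, J.A. Reeds, and L.A. Shepp. Sets uniquely determined by projections on axes II. Discrete case. *Discrete Math.*, 91:149–159, 1991.
11. Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.
12. J.H.B. Kemperman. Sets of uniqueness and systems of inequalities having a unique solution. *Pacific J. Math.*, 148(2), 1991.
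13. S. Petra, C. Schnörr, F. Becker, and F. Lenzen. B-SMART: Bregman-based first-order algorithms for non-negative compressed sensing problems. In *Proc. SSVM*, LNCS 7893, 2013.
14. G. Puccetti, P. Rigo, B. Wang, and R. Wang. Centers of probability measures without the mean. *J. Theoret. Probab.*, 32, 2019.
15. M. Raus, Y. Elshiaty, and S. Petra. Accelerated Bregman divergence optimization with SMART: an information geometric point of view. arXiv:2401.05196, 2024.
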